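# Clipped Knockoffs Selection for Interactions in Nonparametric Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When the predictor distribution is known, knockoffs select variables with false discovery rate (FDR) control at every sample size. No comparable guarantee has been available for selecting interactions in nonparametric regression, because the absence of an interaction is not a conditional independence. We first show that the knockoff filter cannot supply one. With three or more continuous predictors and Gaussian errors, a statistic that is sign-symmetric whenever a given pair does not interact is sign-symmetric under every regression function. We then obtain the guarantee by using knockoff variables differently, through mixed differences, asymmetric clipping and betting. The resulting procedure controls the FDR for interactions of any order, for every sample size, dimension, measurable regression function and learning algorithm. The errors need only be independent of the predictors or conditionally symmetric. No boundedness, moment, smoothness, sparsity or hierarchy condition is required. In sparse functional ANOVA models with dependent predictors, the procedure attains the minimax selection boundary, including its constant.

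## 1 Introduction

Many scientific questions concern which predictors act together. For a response $Y\in\mathbb R$ and predictors $X=(X_1,\ldots,X_p)$ with distribution $P$, consider the model

$$Y=F(X)+\epsilon. \tag{1}$$

The additive model takes $F$ to be a sum of univariate functions. The functional analysis of variance (ANOVA) model adds functions of pairs, triples and larger sets of predictors (Wahba et al., 1995). Deciding which of these terms are present tells us where additivity fails.

Interaction selection has a large literature. Lin and Zhang (2006) selected ANOVA components by penalization. Friedman and Popescu (2008) and Sorokina et al. (2008) measured non-additivity in fitted tree ensembles. More recently, Little et al. (2025) gave confidence intervals for a prediction-based interaction measure, and Cho and Liu (2026) derived asymptotic tests for smoothing spline ANOVA components. Gao and Sun (2026) controlled the FDR asymptotically for hypotheses defined through a learning algorithm. These works do not provide finite-sample FDR control for the interactions of $F$ itself.

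For individual variables, such control comes from the knockoff filter (Barber and Candès, 2015). Its model-X version requires $P$ to be known and assumes nothing about $F$ (Candès et al., 2018). Dai, Lyu and Li (2023) developed it for additive models, proved that its power tends to one, and pointed to functional ANOVA models as a further application. Selecting *variables* in those models is still a conditional independence problem, but selecting *interactions* is not. Two predictors can both affect the response, and both interact with a third, without interacting with each other. Chen et al. (2024) used interactions involving knockoffs as negative controls, and assessed the resulting FDR by simulation.

In this article, we show that interactions can be selected with finite-sample FDR control under the same knowledge of $P$ that knockoffs require. Swapping $k$ predictors with their knockoffs produces $2^k$ points, each with distribution $P$. If these predictors have no joint interaction, the responses at the $2^k$ points satisfy an exact linear identity. Only one of the responses is observed. Clipping it at two unequal levels turns the identity into an inequality for the mean of a bounded, observable variable, and this inequality can be tested in finite samples.

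We make three contributions.

First, we prove that the usual route is closed (Theorem 1). Under Gaussian errors and continuous predictors, any statistics with the sign symmetry required by the knockoff filter keep that symmetry under every alternative. The filter then has power at most its nominal level, however large the sample or the signal. Exact permutation and randomization tests fail for the same reason.

Second, we give what is, to our knowledge, the first finite-sample FDR guarantee for interactions of an unrestricted regression function (Theorem 2). Betting tests of conditional independence are due to Shaer et al. (2023) and Grünwald et al. (2024), and our selection step is that of Wang and Ramdas (2022). If a bound on $Y$ were known, one could bet on a moment condition, as in Waudby-Smith and Ramdas (2024). Without such a bound, a moment condition alone is untestable (Bahadur and Savage, 1956). The new observation is that the absence of an interaction gives a pathwise identity, which survives clipping. The clipping function itself is known as a dual function in risk aggregation (Embrechts and Puccetti, 2006; Puccetti et al., 2019).

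Third, we show that the guarantee costs no power to first order. The procedure can detect every fixed interaction under a first moment condition (Theorem 3). In sparse functional ANOVA models it reaches an explicit boundary, below which no FDR-controlling rule has nontrivial power (Theorems 4 and 5). Sharp boundaries of this kind are known in Gaussian white noise (Ermakov, 1990; Ingster and Suslina, 2003; Butucea and Stepanova, 2017; Stepanova and Turcicova, 2025), and we use the extremal weights from that literature. Here the boundary is obtained for dependent random predictors, by a rule that stays valid when the smoothness and sparsity assumptions fail.

Section 2 states the problem and Section 3 describes the procedure. Section 4 gives the FDR and power results. Section 5 works out an example in which our clipping levels are exactly optimal. All proofs are in the Appendix.

## 2 Problem Setup

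### 2.1 Functional ANOVA models

Our FDR guarantee allows any measurable $F$. For the minimax analysis we take $X\in[0,1]^p$ and use the ANOVA model of a fixed order $k$,

$$F(x)=\mu+\sum_{1\le |B|\le k}f_B(x_B),\qquad \int_0^1 f_B(x_B)\,dx_j=0\quad (j\in B), \tag{2}$$

with bounded components. The additive model is the case $k=1$.

The functions $\varphi_\ell(u)=\cos(2\pi\ell\cdot u)+\sin(2\pi\ell\cdot u)$, $\ell\in\mathbb Z^k$, form an orthonormal basis of $L_2[0,1]^k$. For $f=\sum_\ell\theta_\ell\varphi_\ell$, write

$$\|f\|^2=\sum_\ell\theta_\ell^2,\qquad \|f\|_\beta^2=\sum_\ell|\ell|^{2\beta}\theta_\ell^2,$$

where $|\cdot|$ is the Euclidean norm. Let $\mathcal W(\beta,L)$ contain the functions that satisfy the side conditions in (2) and $\|f\|_\beta\le L$. We assume $\beta>k/2$. Then $\mathcal W(\beta,L)$ is a ball in a reproducing kernel Hilbert space, and its members are uniformly bounded.

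### 2.2 Interaction selection for nonparametric models

For a nonempty set $A\subseteq\{1,\ldots,p\}$, let $\mathcal V_A$ be the space of functions of the form

$$\sum_{j\in A}g_j(x_{-j}),\qquad g_j\text{ measurable}, \tag{3}$$

where $x_{-j}$ omits coordinate $j$. The null hypothesis $H_A$ states that $F$ agrees $P$-almost surely with a member of $\mathcal V_A$. This is the usual definition of no interaction (Sorokina et al., 2008). For $A=\{j\}$, it says that $F$ does not depend on $x_j$.

We observe $n$ independent copies $(x_i,y_i)$ of $(X,Y)$ and consider a family $\mathcal A$ of $m$ sets. Let $\mathcal S\subseteq\mathcal A$ index the false null hypotheses, and let $s=|\mathcal S|$. A selected family $\widehat{\mathcal S}$ is evaluated by

$$\mathrm{FDR}=\mathbb E\,\frac{|\widehat{\mathcal S}\setminus\mathcal S|}{|\widehat{\mathcal S}|\vee1},\qquad \mathrm{Power}=\mathbb E\,\frac{|\widehat{\mathcal S}\cap\mathcal S|}{s\vee1}.$$

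We assume that the conditional law of $X_A$ given $X_{-A}$ is known for each $A\in\mathcal A$. Some restriction of this kind is needed even for conditional independence testing (Shah and Peters, 2020). The error distribution is unknown.

**Assumption 1.** Either (a) $\epsilon$ is independent of $X$, or (b) the conditional law of $\epsilon$ given $X$ is symmetric about zero.

Case (a) allows any skewness and case (b) allows any heteroscedasticity. Neither requires a moment.

The assumption cannot be replaced by $\mathbb E(\epsilon\mid X)=0$. To see this, take any law with an integrable response, and with probability $\eta$ replace $Y$ by $-(1-\eta)\mathbb E(Y\mid X)/\eta$. The regression function becomes zero, while the law of the sample moves by at most $n\eta$ in total variation. A test valid for all centered errors therefore has power at most its level.

## 3 Clipped Knockoffs Procedure

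### 3.1 Algorithm

The procedure passes through the sample once for each $A\in\mathcal A$. Each observation contributes a bounded factor, constructed using the preceding observations. The product of the factors is the importance score of $A$.

> **Algorithm 1: Clipped knockoffs selection.**
>
> **Input:** the data, the family $\mathcal A$, a level $q\in(0,1)$ and a pilot sample size $n_0\ge0$.
>
> For each $A\in\mathcal A$ and $i=n_0+1,\ldots,n$, perform Steps 1 to 3.
>
> **Step 1.** From observations $1,\ldots,i-1$, choose an offset $g_i\in\mathcal V_A$ and an alternating weight $a_i$.
>
> **Step 2.** Generate knockoffs for the coordinates of $x_i$ in $A$.
>
> **Step 3.** Compute the clipped residual $\xi_i$ by (9) and (10).
>
> **Step 4.** For each $A$, form the score $E_A=\prod_{i>n_0}(1+\xi_i)$.
>
> **Step 5.** Apply the rule (11) to the scores.
>
> **Output:** the selected family $\widehat{\mathcal S}$.

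We now define these ingredients. Fix $A$, and write $k=|A|$, $U=X_A$ and $Z=X_{-A}$. We omit the subscript $A$ when it is clear.

### 3.2 Knockoff variable construction

A knockoff for $A$ is a random vector $\widetilde U$ such that

$$(U,\widetilde U,Z)_{\mathrm{swap}(B)}\overset d=(U,\widetilde U,Z)\quad\text{for all }B\subseteq A,\qquad \widetilde U\perp\!\!\!\perp Y\mid X. \tag{4}$$

Here $\mathrm{swap}(B)$ exchanges $U_j$ and $\widetilde U_j$ for $j\in B$. The coordinates in $A$ of any model-X knockoff satisfy (4).

Let $X^B=(U^B,Z)$ be obtained from $X$ by substituting the knockoffs of the coordinates in $B$. The mixed difference of a function $G$ is

$$\Delta G(X,\widetilde U)=\sum_{B\subseteq A}(-1)^{|B|}G(X^B). \tag{5}$$

For independent predictors, such differences are familiar in sensitivity analysis (Liu and Owen, 2006).

A direct sampler is available when $U$ has a conditional density $h(u\mid z)>0$ with respect to a product probability measure $\nu$. Draw $U'\sim\nu$, and set $\widetilde U=U'$ with probability

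$$\frac{h_{\min}(X,U')}{h(U\mid Z)},\qquad\text{where } h_{\min}(x,u')=\min_{B\subseteq A}h(u_{A\setminus B},u'_B\mid z). \tag{6}$$

Otherwise set $\widetilde U=U$. Like the sampler of Bates et al. (2021), this rule needs only an unnormalized density.

**Proposition 1.** *For any knockoff satisfying (4), $H_A$ implies $\Delta F=0$ almost surely. The sampler (6) satisfies (4), and for this sampler the converse also holds.*

Let $\Pi_j$ integrate out coordinate $j$ with respect to $\nu_j$. Put $\Pi_B=\prod_{j\in B}\Pi_j$ and $Q=\prod_{j\in A}(I-\Pi_j)$. For bounded $G$,

$$\int\Delta G(x,u')\,\nu(du')=QG(x),\qquad (I-Q)G\in\mathcal V_A.$$

In model (2), with $|A|=k$ and $\nu$ the Lebesgue measure, we have $QF=f_A$. Hence $H_A$ is equivalent to $f_A=0$ when $h>0$.

### 3.3 Offsets and weights

A weight $a(x,\widetilde u)$ is *alternating* if it changes sign under every single swap. Any mixed difference is alternating.

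Given a bounded fit $\widehat F$ from any learning algorithm, a natural choice is $g=(I-Q)\widehat F$ and $a=\lambda\Delta\widehat F$ with $\lambda>0$. When the expectations exist, $a\{Y-g(X)\}$ has mean $\lambda2^{-k}\mathbb E(\Delta\widehat F\,\Delta F)$. This is positive as soon as the fitted interaction is positively correlated with the true one.

For the minimax analysis we use Fourier weights. Let $\nu$ be the Lebesgue measure, let $\bar h$ be the marginal density of $U$, and put $w(u,z)=h(u\mid z)/\bar h(u)$. With the sampler (6), define

$$\alpha_\ell=\frac{\Delta(\varphi_\ell w)}{h_{\min}},\qquad \chi_\ell(X)=\mathbb E(\alpha_\ell\mid X)=\frac{Q(\varphi_\ell w)(X)}{h(U\mid Z)}. \tag{7}$$

Fit $\widehat F$ on the first $n_0$ observations and use the offset $g=(I-Q)\widehat F$ throughout. Given finitely many nonzero numbers $v_\ell\ge0$, set

$$a_i=\sum_\ell v_\ell\Big[\sum_{n_0<i'<i}\{y_{i'}-g(x_{i'})\}\chi_\ell(x_{i'})\Big]\alpha_\ell. \tag{8}$$

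The bracket accumulates evidence about the $\ell$th Fourier coefficient of $f_A$.

### 3.4 Clipping, importance score, and selection

Choose $\gamma\in(0,1)$ and an integer $N$. We require $N\ge2^k$ under Assumption 1(a) and $N\ge2^{k+1}$ under Assumption 1(b), so $N=2^{k+1}$ covers both. Define

$$\psi(t)=\max\Big\{-\gamma,\ \min\Big(t,\frac{\gamma}{N-1}\Big)\Big\}. \tag{9}$$

The clipped residuals and the score are

$$\xi_i=\widetilde{\mathbb E}\,\psi\big[a_i(x_i,\widetilde U_i)\{y_i-g_i(x_i)\}\big],\qquad E_A=\prod_{i>n_0}(1+\xi_i), \tag{10}$$

where $\widetilde{\mathbb E}$ averages over the knockoff with the data held fixed. For FDR control, a single draw or a Monte Carlo average can replace $\widetilde{\mathbb E}$. We also allow $E_A$ to be a fixed convex combination of such products, taken over different weights or orderings of the data.

Order the scores as $E_{(1)}\ge\cdots\ge E_{(m)}$. Following Wang and Ramdas (2022), select the sets with the $\widehat r$ largest scores, where

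$$\widehat r=\max\{r:E_{(r)}\ge m/(qr)\} \tag{11}$$

and $\max\emptyset=0$.

### 3.5 Parameter tuning

With the Fourier weights, we take $\gamma=1/2$, $N=2^{k+1}$ and

$$v_\ell=\tau\big(1-|\ell/J|^{2\beta'}\big)_+. \tag{12}$$

We average $E_A$ uniformly over the triples $(\tau,J,\beta')$ for which $\log\tau$, $\log J$ and $\beta'$ are integer multiples of $1/\log n$, and

$$n^{-2}\le\tau\le1,\qquad 1\le J\le n^{1/k},\qquad 0<\beta'\le\log n.$$

There are $O(\log^6n)$ such triples. We call this the *Fourier version* of Algorithm 1. Given the pilot fit, it uses no knowledge of $\beta$, $L$, $s$ or the error variance.

## 4 Theoretical Guarantees

### 4.1 FDR Control

The knockoff+ filter starts from statistics $W=(W_A)_{A\in\mathcal A}$. It selects $\{A:W_A\ge t\}$, where $t$ is the smallest nonzero value of $|W_A|$ such that

$$1+\#\{A:W_A\le-t\}\le q\,\#\{A:W_A\ge t\}.$$

Its guarantee rests on *sign symmetry*: changing the sign of a null $W_A$ leaves the law of $W$ unchanged.

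Our first result shows that this property is incompatible with power for interactions. Call $F$ a *star function* with center $j_0$ if $F(x)=\sum_{j\ne j_0}f_j(x_j,x_{j_0})$. Statistics below may use $P$, $\sigma$ and any auxiliary randomization, including knockoffs, subsampling and random features.

**Theorem 1.** *Let $p\ge3$, let every $X_j$ have a continuous distribution, and let $\epsilon\sim\mathcal N(0,\sigma^2)$ be independent of $X$, with $\sigma>0$. Fix any $n$.*

*(i) If a bounded statistic has mean zero under all smooth star functions with a given center, then it has mean zero under every measurable $F$.*

*(ii) Suppose $2\le|A|<p$ for all $A\in\mathcal A$. If $W$ has sign symmetry whenever $F$ is a sum of smooth bivariate functions, then under every measurable $F$ the knockoff+ filter selects nothing with probability at least $1-q$.*

Part (i) also shows that, for such $A$, a p-value that is exactly uniform under $H_A$ is uniform under every alternative.

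The third predictor is needed. For two independent predictors, the statistic $(x_{11}-x_{21})(x_{12}-x_{22})(y_1+y_2)$ is symmetric under additivity, because exchanging $x_{12}$ and $x_{22}$ leaves $y_1+y_2$ unchanged. For uniform predictors and $F(x)=x_1x_2$, its mean is positive.

Algorithm 1 replaces the symmetry by an inequality, and so avoids this obstruction.

**Theorem 2.** *Suppose Assumption 1 holds and the knockoffs satisfy (4). For every $n$, $p$, $P$, $\mathcal A$ and measurable $F$, and for any choice of offsets and weights in Step 1, each null score satisfies $\mathbb EE_A\le1$. Consequently, Algorithm 1 has*

$$\mathrm{FDR}\le q\,\frac{m-s}{m}.$$

The family $\mathcal A$ may mix single variables with overlapping interactions of different orders. A poor fit can reduce the power, but cannot break the FDR bound.

### 4.2 Power Analysis

We begin with a fixed alternative, for which no smoothness is needed.

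**Theorem 3.** *Fix $\mathcal A$ and the law of $(X,Y)$. Suppose Assumption 1 holds, $F(X)$ and $\epsilon$ are integrable, and $h_A>0$ for every $A\in\mathcal A$. There is a choice of weights, not depending on $F$ or the error law, for which Algorithm 1 with the sampler (6) satisfies $\mathbb P(\mathcal S\subseteq\widehat{\mathcal S})\to1$.*

We next determine how weak the interactions may be. Consider model (2), and let every member of $\mathcal A$ have size $k$. The quantities $p,m,s,P,F$ may vary with $n$, with $s\ge1$. The quantities $k,\beta,L,q$ and the error law are fixed.

**Assumption 2.** There is a constant $c_0>0$ such that $c_0\le h_A(u\mid z)\le1/c_0$ for all $A\in\mathcal A$.

**Assumption 3.** The error is independent of $X$, with mean zero, variance $\sigma^2>0$ and a finite fourth moment.

**Assumption 4.** The quantity $\Lambda=\log(m/s)$ satisfies $\Lambda/\log\log n\to\infty$ and $\Lambda=o(n^{k/(2\beta+k)})$.

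**Assumption 5.** The pilot fit is bounded and uses $n_0=o(n)$ observations. There are a constant $C_0$ and a sequence $\delta_n\to0$ such that, with probability at least $1-\delta_n$,

$$\mathbb E_X(F-\widehat F)^2\le\delta_n,\qquad \mathbb E_X\{(F-\widehat F)^4\mid X_A\}\le C_0\quad\text{for all }A\in\mathcal S.$$

Assumption 2 involves only $k$-dimensional conditional densities. It holds, for example, for a Markov random field in which the potentials containing each site have uniformly bounded total sup norm. Assumption 4 describes the nonparametric regime and allows $p$ to grow faster than any power of $n$. Assumption 5 requires consistency but no rate. It holds whenever $\|\widehat F-F\|_\infty\to0$ in probability, and also in the following setting.

**Proposition 2.** *Let Assumptions 2 and 3 hold. Suppose $|\mu|\le L$ and $F$ has at most $s_0$ nonzero components, each in the ball $\mathcal W(\beta,L)$ of its own dimension. There is $c_1=c_1(\beta,k)>0$ such that, if $s_0+\log p\le n^{c_1}$, a least squares pilot satisfies Assumption 5 uniformly over these $F$.*

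Let $\omega_k$ be the volume of the unit ball in $\mathbb R^k$, and put

$$\Gamma_A=\int\bar h_A(u)^{-2}\,du,\qquad c_{\beta,k}=\frac{2\beta+k}{2\omega_k(4\beta+k)}\Big(\frac{k}{4\beta+k}\Big)^{k/(2\beta)}.$$

The selection boundary is

$$\rho_A=\left\{\frac{\sigma^4\,\Gamma_A\,L^{k/\beta}\,\log(m/s)}{c_{\beta,k}\,n^2}\right\}^{\beta/(4\beta+k)}. \tag{13}$$

**Theorem 4.** *Suppose Assumptions 2–5 hold, and fix $\delta>0$. If $f_A\in\mathcal W(\beta,L)$ and $\|f_A\|\ge(1+\delta)\rho_A$ for all $A\in\mathcal S$, then the Fourier version of Algorithm 1 satisfies $\mathrm{Power}\to1$, uniformly over such $F$.*

**Theorem 5.** *Suppose Assumptions 2–4 hold, the errors are Gaussian, and the densities $\bar h_A$ share a Lipschitz constant that does not depend on $n$. Fix $\delta\in(0,1)$. Let $\mathcal F_n$ contain the functions $F=\sum_{A\in\mathcal S}f_A$ with $\mathcal S\subseteq\mathcal A$, $|\mathcal S|=s$, $f_A\in\mathcal W(\beta,L)$ and $\|f_A\|\ge(1-\delta)\rho_A$. Every selection rule with $\mathrm{FDR}\le q$ on $\mathcal F_n$ satisfies*

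$$\limsup_{n\to\infty}\ \inf_{F\in\mathcal F_n}\mathrm{Power}\le q.$$

Power $q$ is trivial, since it is achieved by selecting everything with probability $q$. The competing rules in Theorem 5 may know $\sigma,\beta,L,s$ and need control the FDR only on $\mathcal F_n$. Thus validity over all measurable $F$ and all errors in Assumption 1 does not change even the constant in the boundary.

The boundary depends on $P$ only through the marginal density of $X_A$. Under Assumption 2, dependence between $X_A$ and the other predictors has no first-order cost.

For $k=1$, the boundary has order $(\sqrt\Lambda/n)^{2\beta/(4\beta+1)}$. Under Assumption 4, this is of smaller order than the signal strength $n^{-\beta/(2\beta+1)}+\sqrt{\log p/n}$ required by Dai, Lyu and Li (2023). Theorem 4 also allows $s$ to diverge and uses no incoherence condition.

## 5 An Example with Heavy-Tailed Errors

Theorem 2 needs no moments, whereas Theorem 3 assumes one. The next result shows that power does require a tail condition. It also shows that the ratio $2^k-1$ between the two clipping levels is the right one under Assumption 1(a).

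**Proposition 3.** *Let $X$ be uniform on $[0,1]^p$, let $2\le k=|A|<p$, and let*

$$Y=\theta\prod_{j\in A}\operatorname{sign}(X_j-1/2)+\epsilon,$$

*where $\theta>0$ and $\epsilon$ is standard Cauchy and independent of $X$. Put $\theta_k=\pi^{-1}\log(2^k-1)$.*

*(i) If $\theta\le\theta_k$, every test of $H_A$ that has level $q$ under Assumption 1(a) has power at most $q$, for every $n$.*

*(ii) If $\theta>\theta_k$, a score of the form (10) with $N=2^k$ tends to infinity almost surely.*

For a pair, the threshold is $\pi^{-1}\log3\approx0.35$. No valid test detects an interaction below this size, with any amount of data, and clipped knockoffs detect every interaction above it.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

If $g_j$ does not depend on coordinate $j\in A$, the terms indexed by $B$ and $B\cup\{j\}$ cancel in $\Delta g_j$. Thus $\Delta$ annihilates $\mathcal V_A$. Each $X^B$ has law $P$, so changing $F$ on a $P$-null set does not change $\Delta F$ almost surely. This proves the first claim.

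For the sampler (6), condition on $Z$. The accepted part of the law of $(U,\widetilde U)$ has density $h_{\min}$ with respect to $\nu\otimes\nu$, and both are invariant under swaps. The rejected part lies on $\{\widetilde U=U\}$, where swaps have no effect. Hence (4) holds.

Finally, suppose $\Delta F=0$ almost surely. Since $h_{\min}>0$, the identity holds $P\otimes\nu$-almost everywhere. By Fubini's theorem, there is a fixed $u'$ such that, $P$-almost surely,

$$F(u,z)=\sum_{\emptyset\ne B\subseteq A}(-1)^{|B|+1}F(u_{A\setminus B},u'_B,z).$$

The right side belongs to $\mathcal V_A$. ∎

### A.2 Proof of Theorem 1

Let $T$ be the statistic in (i), with $|T|\le1$. Since the observations are independent and identically distributed, we may average $T$ over their permutations. Let $\bar T(x_1,\ldots,x_n;\mu_1,\ldots,\mu_n)$ be its expectation over the errors and the auxiliary randomization when $y_i=\mu_i+\epsilon_i$.

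As a Gaussian convolution of a bounded function, $\bar T$ is smooth in $(\mu_1,\ldots,\mu_n)$, and each derivative is uniformly bounded. Define the symmetric functional

$$\Phi(F_1,\ldots,F_n)=\int\bar T\{x_1,\ldots,x_n;F_1(x_1),\ldots,F_n(x_n)\}\,dP^{n}.$$

By hypothesis, $\Phi(F,\ldots,F)=0$ for smooth star functions with center $j_0$. Each bounded measurable bivariate component is an almost sure limit of smooth ones. Dominated convergence therefore extends the identity to star functions with bounded measurable components.

**Step 1.** We show that $\Phi(F_1,\ldots,F_n)=0$ for any additive $F_1,\ldots,F_n$ with bounded components.

Partition the range of $X_{j_0}$ into $M$ cells of probability $1/M$. Give the cells independent labels from $\{1,\ldots,n\}$, with probabilities $\lambda_1,\ldots,\lambda_n$. Set $F(x)=F_b(x)$ when the cell containing $x_{j_0}$ has label $b$. Every realization of $F$ is a star function, so $\Phi(F,\ldots,F)=0$.

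Except with probability at most $\binom n2/M$, the observations occupy distinct cells, and then their labels are independent. Averaging over the labels and letting $M\to\infty$ gives

$$\sum_{b_1,\ldots,b_n}\lambda_{b_1}\cdots\lambda_{b_n}\Phi(F_{b_1},\ldots,F_{b_n})=0.$$

This homogeneous polynomial vanishes on the simplex, and hence identically. Its coefficient of $\lambda_1\cdots\lambda_n$ is $n!\,\Phi(F_1,\ldots,F_n)$.

**Step 2.** Let $t(x,\mu)$ be measurable, bounded, and smooth in $\mu$, with each derivative uniformly bounded. Suppose $\int t\{x,G(x)\}\,dP=0$ for all additive $G$ with bounded components. We show that the same holds for all measurable $G$.

Take $G(x)=\mu+\sum_{j=1}^p\lambda_j1\{x_j\in I_j\}$ for Borel sets $I_j$. Differentiating once in every $\lambda_j$ at zero yields

$$\int_{I_1\times\cdots\times I_p}\partial_\mu^p\,t(x,\mu)\,dP(x)=0.$$

Rectangles determine a finite signed measure. Thus, for almost every $x$, the integrand vanishes at all rational $\mu$, and by continuity at all $\mu$. For such $x$, the function $t(x,\cdot)$ is a bounded polynomial, hence a constant. It follows that $\int t\{x,G(x)\}\,dP=\int t(x,0)\,dP=0$.

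**Step 3.** Fix all arguments of $\Phi$ except one, and integrate out the other observations. The resulting function $t$ has the regularity required in Step 2. Starting from Step 1, we can therefore replace the additive arguments by arbitrary measurable functions, one at a time. This gives $\Phi(F,\ldots,F)=0$ for every $F$, and proves (i).

For (ii), fix $A$ and choose $j_0\notin A$. Each term of a star function with center $j_0$ involves at most one coordinate in $A$, so $H_A$ holds. Let $W'$ be $W$ with the sign of $W_A$ changed. Apply (i) to $1\{W\in I\}-1\{W'\in I\}$ for every Borel set $I$. We obtain $W\overset d=W'$ under every $F$.

The law of $W$ is therefore invariant under all sign changes. The knockoff+ filter has FDR at most $q$ relative to any set of indices on which this invariance holds (Barber and Candès, 2015; Candès et al., 2018). Taking that set to be all of $\mathcal A$ gives $\mathbb P(\widehat{\mathcal S}\ne\emptyset)\le q$. ∎

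### A.3 Proof of Theorem 2

**Step 1.** For any collection of at most $N$ real numbers,

$$\sum_b t_b=0\quad\Longrightarrow\quad\sum_b\psi(t_b)\le0. \tag{14}$$

If every $t_b\ge-\gamma$, this follows from $\psi(t_b)\le t_b$. Otherwise one term equals $-\gamma$, and each of the at most $N-1$ others is at most $\gamma/(N-1)$.

**Step 2.** Suppose $H_A$ holds. Fix $g\in\mathcal V_A$ and an alternating weight $a$. We claim that

$$\mathbb E\,\psi\big[a(X,\widetilde U)\{Y-g(X)\}\big]\le0. \tag{15}$$

Under Assumption 1(a), $\epsilon$ is independent of $(X,\widetilde U)$. For $B\subseteq A$, define

$$t_B=(-1)^{|B|}a(X,\widetilde U)\{F(X^B)-g(X^B)+\epsilon\}.$$

Since $a$ is alternating, $t_B$ is obtained from $t_\emptyset$ by applying $\mathrm{swap}(B)$. By (4), all the $t_B$ have the same law. By Proposition 1 and $\sum_B(-1)^{|B|}=0$, their sum is zero almost surely. Taking expectations in (14) gives $2^k\,\mathbb E\psi(t_\emptyset)\le0$.

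Under Assumption 1(b), let $G(x,\cdot)$ be the conditional quantile function of $|\epsilon|$. Without changing the joint law, write $\epsilon=RG(X,V)$. Here $R$ is a random sign, $V$ is uniform, and $R$, $V$ and $(X,\widetilde U)$ are independent. The $2^{k+1}$ variables

$$t_{B,\pm}=(-1)^{|B|}a(X,\widetilde U)\{F(X^B)-g(X^B)\pm RG(X^B,V)\}$$

have a common law and sum to zero. Again (14) gives (15).

**Step 3.** Given the earlier observations and draws, $a_i$ and $g_i$ are fixed. By (15), $\xi_i$ has nonpositive conditional mean, and this remains true for a Monte Carlo average. Since $1+\xi_i\ge1-\gamma>0$, the partial products form a nonnegative supermartingale starting at one. Hence $\mathbb EE_A\le1$, and convex combinations preserve this bound.

We finish with the argument of Wang and Ramdas (2022). A selected set has $E_A\ge m/(q\widehat r)$, so

$$\mathrm{FDR}=\sum_{A\notin\mathcal S}\mathbb E\frac{1\{A\in\widehat{\mathcal S}\}}{\widehat r\vee1}\le\sum_{A\notin\mathcal S}\frac qm\,\mathbb EE_A\le q\,\frac{m-s}m.\qquad∎$$

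### A.4 Proof of Theorem 3

For a box $I\subset\mathbb R^{p+k}$ with rational endpoints, define the alternating weight

$$a_I=2^{-k}\sum_{B\subseteq A}(-1)^{|B|}\,1_I\circ\mathrm{swap}(B).$$

Use the offset zero and the countably many weights $\lambda a_I$ with rational $\lambda$. Let $E_A$ be a convex combination of the corresponding products, with all coefficients positive.

Either case of Assumption 1 gives $\mathbb E(a_I\epsilon)=0$. By (4), it follows that $\mathbb E(a_IY)=2^{-k}\mathbb E(1_I\Delta F)$. If $H_A$ is false, Proposition 1 shows that this is nonzero for some box $I$.

Dominated convergence, with a multiple of $|Y|$ as the bound, gives

$$\lambda^{-1}\,\mathbb E\log\{1+\widetilde{\mathbb E}\psi(\lambda a_IY)\}\to\mathbb E(a_IY)\qquad(\lambda\to0).$$

The expected logarithm is therefore positive for some small rational $\lambda$ of the appropriate sign. By the strong law of large numbers, $E_A\to\infty$ almost surely. Rule (11) selects every set with $E_A\ge m/q$, which completes the proof. ∎

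### A.5 Proof of Theorem 4

The main argument is in Section A.5.1, and the three lemmas it uses follow in Section A.5.2.

#### A.5.1 Main proof

Condition on a pilot sample satisfying the inequalities in Assumption 5. Relabel the remaining observations and write $n$ for their number. This changes the quantities below only by factors $1+o(1)$. Constants and error terms are uniform in $F$, in $A\in\mathcal S$ and in such pilot samples.

Put

$$t_*=\frac k{4\beta+k},\qquad \kappa=\int_{|u|\le1}(1-|u|^{2\beta})^2\,du=\frac{8\beta^2\omega_k}{(2\beta+k)(4\beta+k)}.$$

For a signal size $\rho$ and a radius $L$, define $J_*$ by $L^2J_*^{-2\beta}=t_*\rho^2$, and set

$$\mathcal G(\rho,L)=\frac{n^2\rho^4(1-t_*)^2}{4\kappa J_*^k\sigma^4\Gamma_A}=\frac{c_{\beta,k}\,n^2\rho^{4+k/\beta}}{\sigma^4\Gamma_AL^{k/\beta}}. \tag{16}$$

Thus (13) says that $\mathcal G(\rho_A,L)=\Lambda$.

**Step 1.** We choose a grid point. Let $\rho=(1+\delta)\rho_A$, $\mathcal G=\mathcal G(\rho,L)$ and

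$$\tau_*=\frac{\rho^2(1-t_*)}{\kappa J_*^k\sigma^4\Gamma_A}.$$

Write $D=J_*^k\asymp(n^2/\Lambda)^{k/(4\beta+k)}$. Assumption 4 and $\beta>k/2$ give $\Lambda=o(D)$ and $D=o(n)$. In particular $J_*\to\infty$ and $\rho\to0$. Also $n^2\tau_*^2D\asymp\Lambda$.

For large $n$, the grid therefore contains a point with $\tau/\tau_*\to1$, $J/J_*\to1$ and $\beta\le\beta'\le\beta+1/\log n$. At this point, Riemann summation gives $|v|^2=\sum_\ell v_\ell^2=\{\kappa+o(1)\}\tau^2D$, so

$$n\tau\to0,\qquad n^2\tau^2D\asymp\Lambda,\qquad \tfrac14n^2\sigma^4\Gamma_A|v|^2=\{1+o(1)\}\mathcal G. \tag{17}$$

Index vectors by $\{\ell:|\ell|<J\}$, a set of size of order $D$. Let $\theta$ collect the corresponding coefficients of $f_A$, and put $V=\operatorname{diag}(v_\ell)$ and $\mathcal T=n^2\theta^{\mathsf T}V\theta/2$. For every $\ell\in\mathbb Z^k$ we have $v_\ell\ge\tau(1-|\ell/J|^{2\beta})$. Since $\|f_A\|\ge\rho$,

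$$\mathcal T\ge\frac{n^2\tau}2\big(\|f_A\|^2-L^2J^{-2\beta}\big)\ge\{2-o(1)\}\,\mathcal G\,\frac{\|f_A\|^2}{\rho^2}. \tag{18}$$

**Step 2.** We bound the score at this grid point. Let $r=Y-g(X)$, $\Xi=r\chi(X)$ and $\Sigma=\mathbb E(\Xi\Xi^{\mathsf T})$. For a matrix $M$, let $\|M\|_V$ be the Frobenius norm of $V^{1/2}MV^{1/2}$.

Lemma 2, (17) and $\|f_A\|\le L$ give

$$\tfrac14n^2\|\Sigma\|_V^2\le\{1+o(1)\}\mathcal G+C\Lambda\|f_A\|.$$

By (18), $\Lambda\|f_A\|\le C\rho\mathcal T=o(\mathcal T)$. Lemma 3 now yields

$$\sum_i\log(1+\xi_i)\ge\{1-o_P(1)\}\mathcal T-\{1+o(1)\}\mathcal G\ge\{1-o_P(1)\}\mathcal G.$$

**Step 3.** Averaging over the grid lowers this bound on $\log E_A$ by at most $O(\log\log n)=o(\Lambda)$. Since $\mathcal G/\Lambda\to(1+\delta)^{4+k/\beta}>1$, we obtain

$$\min_{A\in\mathcal S}\mathbb P\{E_A\ge2m/(qs)\}\to1.$$

By Markov's inequality, a fraction $1-o_P(1)$ of the non-null scores reach this threshold. Whenever at least $s/2$ scores reach it, rule (11) selects all of them. Hence the power tends to one. ∎

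#### A.5.2 Auxiliary lemmas for Theorem 4

We keep the notation of the main proof. Write $r=\epsilon+d(X)$, where

$$d=F-g=f_A+(I-Q)(F-\widehat F).$$

The first lemma collects the moment bounds.

**Lemma 1.** *We have $|\alpha_\ell|\le C$, $|\chi_\ell|\le C$, $\mathbb E(r^4\mid U)\le C$ and $\mathbb E\Xi=\theta$. For every vector $c$,*

$$\mathbb E\{(1+r^4)(c^{\mathsf T}\alpha)^2\}\le C|c|^2, \tag{19}$$

*and the same bound holds with $\chi$ in place of $\alpha$. In particular, $\|\Sigma\|_{\mathrm{op}}\le C$.*

*Proof.* Assumption 2 gives $h_{\min}\ge c_0$ and $c_0^2\le w\le c_0^{-2}$, which bound $\alpha_\ell$ and $\chi_\ell$.

The law of $Z$ given $U=u$ is $w(u,z)P_Z(dz)$. Assumption 5 therefore bounds the $L_4(P_Z)$ norm of $(F-\widehat F)(u,\cdot)$, uniformly for almost every $u$. By Minkowski's inequality, each $\Pi_B$ preserves this bound. Since $f_A$ is bounded and $\mathbb E\epsilon^4<\infty$, we get $\mathbb E(r^4\mid U)\le C$.

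The operator $Q$ is an orthogonal projection in $L_2(du)$, with $Qd=f_A$. Also $\mathbb E_Zw(u,Z)=1$, where $\mathbb E_Z$ integrates against $P_Z$. Hence

$$\mathbb E(r\chi_\ell)=\mathbb E_Z\int d\cdot Q(\varphi_\ell w)\,du=\mathbb E_Z\int f_A\varphi_\ell w\,du=\theta_\ell.$$

Finally, let $\phi=\sum_\ell c_\ell\varphi_\ell$. From (6) and (7),

$$\mathbb E\{(c^{\mathsf T}\alpha)^2\mid X\}\le C\sum_{B\subseteq A}\Pi_B(\phi^2)(U).$$

The right side depends only on $U$ and has expectation at most $C|c|^2$. Since $r$ and $\widetilde U$ are independent given $X$, the conditional fourth moment bound gives (19). Jensen's inequality gives the version for $\chi$. ∎

The second lemma explains why dependence on the other predictors disappears from the boundary.

**Lemma 2.** *We have*

$$\|\Sigma\|_V\le|v|\Big\{\sigma^2\Gamma_A^{1/2}+C\big(J^{-1/2}+\delta_n^{1/2}+\|f_A\|\big)\Big\}.$$

*Proof.* Write $\Sigma=\sigma^2\Sigma_0+\Sigma_1$, with $\Sigma_0=\mathbb E(\chi\chi^{\mathsf T})$ and $\Sigma_1=\mathbb E(d^2\chi\chi^{\mathsf T})$.

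The $L_2$ norms under $P$ and $du\otimes P_Z$ are equivalent, and $I-Q$ is a contraction in the latter. Hence $\mathbb Ed^2\le C(\|f_A\|^2+\delta_n)$. Lemma 1 gives $\|\Sigma_1\|_{\mathrm{op}}\le C$ and $\operatorname{tr}\Sigma_1\le CD\,\mathbb Ed^2$. Therefore

$$\|\Sigma_1\|_V\le\tau\big(\|\Sigma_1\|_{\mathrm{op}}\operatorname{tr}\Sigma_1\big)^{1/2}\le C|v|\big(\|f_A\|+\delta_n^{1/2}\big).$$

Next decompose $\chi_\ell=\chi_\ell^0+e_\ell$, where $\chi_\ell^0=\varphi_\ell/\bar h$ and $e_\ell=-(I-Q)(\varphi_\ell w)/h$. The $\Pi_j$ are commuting projections, so $I-Q\preceq\sum_{j\in A}\Pi_j$. Moreover,

$$|\Pi_j(\varphi_\ell w)|^2\le2\Big|\int_0^1e^{2\pi\mathrm i\ell_ju_j}w\,du_j\Big|^2.$$

By Bessel's inequality, the sum of the right side over $\ell_j$ is at most $2c_0^{-4}$. The other coordinates of $\ell$ take $O(J^{k-1})$ values. Thus $\sum_\ell\mathbb Ee_\ell^2\le CJ^{k-1}$.

Let $\Sigma_{00}=\mathbb E\{\chi^0(\chi^0)^{\mathsf T}\}$. Then

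$$\Sigma_0-\Sigma_{00}=\mathbb E(\chi e^{\mathsf T})+\mathbb E\{e(\chi^0)^{\mathsf T}\}.$$

Both $\Sigma_0$ and $\Sigma_{00}$ have bounded operator norm. By the Cauchy–Schwarz inequality, column $\ell$ of the first matrix and row $\ell$ of the second have squared length at most $C\,\mathbb Ee_\ell^2$. Consequently,

$$\|\Sigma_0-\Sigma_{00}\|_V\le C\tau J^{(k-1)/2}\le CJ^{-1/2}|v|.$$

Since $v_\ell=v_{-\ell}$, we have $\sum_\ell v_\ell\varphi_\ell(u)\varphi_\ell(u')=K(u-u')$, where $K(u)=\sum_\ell v_\ell\cos(2\pi\ell\cdot u)$ and $\int K^2=|v|^2$. Using $2ab\le a^2+b^2$ and the periodicity of $K$,

$$\|\Sigma_{00}\|_V^2=\iint\frac{K(u-u')^2}{\bar h(u)\bar h(u')}\,du\,du'\le|v|^2\,\Gamma_A.$$

The triangle inequality completes the proof. ∎

The third lemma shows that clipping has a negligible effect on the logarithm of the score.

**Lemma 3.** *We have*

$$\sum_i\log(1+\xi_i)\ge\mathcal T-\tfrac14n^2\|\Sigma\|_V^2-o_P(\mathcal T).$$

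*Proof.* Recall that $\mathcal T\ge c\Lambda\to\infty$. Put $S_i=\sum_{i'\le i}(\Xi_{i'}-\theta)$. The argument of $\psi$ in (10) is $t_i=t_i^0+t_i^1$, where

$$t_i^0=r_i\alpha_i^{\mathsf T}VS_{i-1},\qquad t_i^1=(i-1)r_i\alpha_i^{\mathsf T}V\theta,$$

and $\alpha_i=\alpha(x_i,\widetilde U_i)$. By (19),

$$\sum_i\mathbb E(t_i^1)^2\le Cn^3|V\theta|^2\le Cn\tau\mathcal T=o(\mathcal T). \tag{20}$$

To bound $t_i^0$, condition on observation $i$ and its knockoff, and put $c=V\alpha_i$. Then $|c|^2\le C\tau^2D$ and $|c^{\mathsf T}\chi|\le C\tau D$. For an independent $\Xi$, Lemma 1 gives $\mathbb E(c^{\mathsf T}\Xi)^2\le C\tau^2D$ and $\mathbb E(c^{\mathsf T}\Xi)^4\le C\tau^4D^3$. Expanding the fourth moment of a sum of independent centered variables, and using $D=o(n)$, we get

$$\mathbb E(t_i^0)^4\le C(n^2\tau^4D^2+n\tau^4D^3)\le C(\Lambda/n)^2. \tag{21}$$

**Step 1.** We remove the clipping. Let $\zeta_i=\widetilde{\mathbb E}t_i$ and $R_i=\widetilde{\mathbb E}\min(t_i^2,|t_i|^3)$. The function $\psi$ is bounded and equals the identity near zero, so

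$$|\xi_i-\zeta_i|\le CR_i,\qquad |\xi_i|^3\le CR_i.$$

Since $|\xi_i|\le1/2$, we have $\xi_i^2-\zeta_i^2\le2\xi_i(\xi_i-\zeta_i)\le CR_i$ and $\log(1+\xi_i)\ge\xi_i-\xi_i^2/2-|\xi_i|^3$. Thus

$$\log(1+\xi_i)\ge\zeta_i-\zeta_i^2/2-CR_i. \tag{22}$$

Also $\min(t_i^2,|t_i|^3)\le8|t_i^0|^3+4(t_i^1)^2$. By (20) and (21),

$$\sum_i\mathbb ER_i\le Cn(\Lambda/n)^{3/2}+o(\mathcal T)=o(\mathcal T).$$

**Step 2.** The linear term is the U-statistic $\sum_i\zeta_i=\sum_{i'<i}\Xi_i^{\mathsf T}V\Xi_{i'}$. Its mean is $(1-1/n)\mathcal T$, and its variance is at most

$$n^2\|\Sigma\|_V^2+n^3\theta^{\mathsf T}V\Sigma V\theta\le C\Lambda+Cn\tau\mathcal T=o(\mathcal T^2).$$

Hence $\sum_i\zeta_i=\mathcal T+o_P(\mathcal T)$.

**Step 3.** For the quadratic term, put $\zeta_i^0=\widetilde{\mathbb E}t_i^0=\Xi_i^{\mathsf T}VS_{i-1}$ and $M=V\Sigma V$. The variables $(\zeta_i^0)^2-S_{i-1}^{\mathsf T}MS_{i-1}$ are martingale differences. By (21), their sum has variance $O(\Lambda^2/n)$.

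Next, $\mathbb E(S_i^{\mathsf T}MS_i)\le i\|\Sigma\|_V^2$. The diagonal and off-diagonal parts of this quadratic form, split according to the observation indices, are uncorrelated. Since $\|M\|_{\mathrm{op}}\le C\tau^2$ and $\mathbb E|\Xi-\theta|^4\le CD^2$,

$$\operatorname{Var}(S_i^{\mathsf T}MS_i)\le C\tau^4(nD^2+n^2D)\le C(\Lambda/n)^2(n^{-1}+D^{-1}).$$

Summing the standard deviations over $i$ shows that

$$\sum_i(\zeta_i^0)^2\le\tfrac12n^2\|\Sigma\|_V^2+o_P(\Lambda)=O_P(\Lambda).$$

By (20), $\sum_i(\zeta_i-\zeta_i^0)^2=o_P(\mathcal T)$. The Cauchy–Schwarz inequality then gives $\sum_i\zeta_i^2\le n^2\|\Sigma\|_V^2/2+o_P(\mathcal T)$. Summing (22) proves the lemma. ∎

### A.6 Proof of Theorem 5

Let $\rho'=(1-\delta/2)\rho_A$ and $L'=(1-\eta)L$. By (16), we can fix $\eta>0$ so small that

$$(1+\eta)\,\mathcal G(\rho',L')\le(1-\delta/2)\Lambda. \tag{23}$$

All estimates below are uniform in $A$.

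**Step 1.** We construct a prior for one component. The function $b_A=1/(\Gamma_A^{1/2}\bar h_A)$ satisfies $\int b_A^2=1$ and $\int b_A^4\bar h_A^2=1/\Gamma_A$. These functions form a relatively compact subset of $L_4$, in which trigonometric polynomials are dense. We can therefore choose a real trigonometric polynomial $b$, from a finite list not depending on $n$ or $A$, such that

$$\int b^2=1,\qquad \int b^4\bar h_A^2\le(1+\eta)/\Gamma_A.$$

Let $N_0$ bound the coordinatewise degrees in this list. Define $J$ by $L'^2J^{-2\beta}=t_*\rho'^2$. As before, $J\to\infty$ and $J^k=o(n)$. Put

$$v_\ell=\lambda(1-|\ell/J|^{2\beta})_+\,1\{\min_j|\ell_j|>N_0\},$$

with $\lambda$ chosen so that $\sum_\ell v_\ell=\rho'^2$. Riemann summation gives $\lambda\asymp\rho'^2J^{-k}$ and

$$\sum_\ell v_\ell(|\ell|+\sqrt kN_0)^{2\beta}=\{1+o(1)\}L'^2,\qquad |v|^2=\{1+o(1)\}\frac{\rho'^4(1-t_*)^2}{\kappa J^k}. \tag{24}$$

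Let $f=b\sum_\ell v_\ell^{1/2}G_\ell\varphi_\ell$, with independent standard normal $G_\ell$. Every frequency of $f$ has all coordinates nonzero, so $f$ satisfies the side conditions in (2). Since $\varphi_\ell^2+\varphi_{-\ell}^2=2$, we have $\mathbb E\|f\|^2=\rho'^2$. Multiplication by $b$ moves frequencies by at most $\sqrt kN_0$, so (24) gives $\mathbb E\|f\|_\beta^2\le\{1+o(1)\}L'^2$.

Both squared norms are nonnegative quadratic forms in the $G_\ell$, with operator norms at most $C\lambda$ and $C\lambda J^{2\beta}$. Their variances are thus $O(\rho'^4J^{-k})$ and $O(J^{-k})$. It follows that

$$\mathbb P\{f\in\mathcal W(\beta,L),\ \|f\|\ge(1-\delta)\rho_A\}\to1. \tag{25}$$

**Step 2.** Let $\mathbb P_A$ be the law of the sample when $F(x)=f(x_A)$, averaged over this prior. Let $\mathbb P_0$ be its law when $F=0$, and let $\mathcal L_A=d\mathbb P_A/d\mathbb P_0$.

Under $\mathbb P_A$ and given the predictors, the response vector is $\mathcal N\{0,\sigma^2(I+\Omega)\}$. Here

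$$\Omega_{ii'}=\sigma^{-2}b(u_i)b(u_{i'})K(u_i-u_{i'}),\qquad K(u)=\sum_\ell v_\ell\cos(2\pi\ell\cdot u).$$

If $\Omega$ has eigenvalues $\lambda_j\ge0$, then $\log\mathcal L_A$ is conditionally distributed as $\frac12\sum_j\{\lambda_jG_j^2-\log(1+\lambda_j)\}$. Its conditional mean is at most $\operatorname{tr}(\Omega^2)/4$, and its conditional variance is $\operatorname{tr}(\Omega^2)/2$.

We have $\|K\|_\infty^2\le CJ^k|v|^2$, so the diagonal entries contribute $o(n^2|v|^2)$ to $\operatorname{tr}(\Omega^2)$. As at the end of the proof of Lemma 2,

$$\mathbb E\Omega_{12}^2\le\sigma^{-4}|v|^2\int b^4\bar h_A^2\le\frac{(1+\eta)|v|^2}{\sigma^4\Gamma_A}.$$

Moreover, $\mathbb E(\Omega_{12}^2\mid u_1)\le C|v|^2$ and $\mathbb E\Omega_{12}^4\le CJ^k|v|^4$. The sum $\sum_{i\ne i'}\Omega_{ii'}^2$ therefore has variance at most $C(n^3+n^2J^k)|v|^4=o(n^4|v|^4)$.

By (16), (23) and (24), $\operatorname{tr}(\Omega^2)/4\le\{1-\delta/2+o_P(1)\}\Lambda$. Chebyshev's inequality now gives

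$$\max_A\mathbb P_A\{\log\mathcal L_A>(1-\delta/3)\Lambda\}\to0. \tag{26}$$

**Step 3.** Form $s$ disjoint groups in $\mathcal A$, each of size $M=\lfloor m/s\rfloor$. Independently in each group $j$, choose a uniform member $A_j$, and draw its component from the prior conditioned on the event in (25). This defines a prior on $\mathcal F_n$. Let $\widehat{\mathcal S}_j$ be the selected part of group $j$, and fix $R>1$.

Condition on the components from all other groups and subtract them from the responses. By (25), removing the conditioning of the prior in group $j$ changes probabilities by $o(1)$. Using (26), we obtain

$$\begin{aligned}
\mathbb P(A_j\in\widehat{\mathcal S}_j,\ |\widehat{\mathcal S}_j|\le R^2)
&\le\frac1M\sum_{A\text{ in group }j}\mathbb E_0\big[\mathcal L_A1\{A\in\widehat{\mathcal S}_j,\ |\widehat{\mathcal S}_j|\le R^2\}\big]+o(1)\\
&\le\frac{R^2e^{(1-\delta/3)\Lambda}}M+o(1)=o(1).
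\end{aligned}$$

If $|\widehat{\mathcal S}|\le Rs$, at most $s/R$ groups have more than $R^2$ selections. If $|\widehat{\mathcal S}|>Rs$, the false discovery proportion exceeds $1-1/R$, so this event has probability at most $q/(1-1/R)$. The power averaged over the prior is therefore at most

$$\frac q{1-1/R}+\frac1R+o(1).$$

Let $n\to\infty$ and then $R\to\infty$. ∎

### A.7 Proof of Proposition 2

Put $\beta_0=\min(1,\beta-k/2)/2$. By the Cauchy–Schwarz inequality, every component satisfies $\sum_\ell|\ell|^{\beta_0}|\theta_\ell|\le CL$. Its sup norm and its $\beta_0$-Hölder constant are therefore bounded.

Let $M=n^{2c_1}$. Consider sums of at most $M$ functions, each depending on at most $k$ coordinates and having sup norm and Hölder constant at most $M$. This class contains $F$ for large $n$. By the standard entropy bound for Hölder balls, it contains a sup norm $\eta$-net $\mathcal C$ with

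$$\log|\mathcal C|\le CM\{\log p+(M^2/\eta)^{k/\beta_0}\}.$$

Take $n_0=\lceil\sqrt n\rceil$ and $\eta=n^{-\beta_0/(4k)}$. Let $\widehat F$ minimize the squared error on the pilot sample over $\mathcal C$.

For $G\in\mathcal C$, the excess loss $(G-F)^2-2\epsilon(G-F)$ has mean $\mathbb E_X(G-F)^2$ and absolute value at most $4M^4+4M^2|\epsilon|$. Symmetrization and the maximal inequality for Rademacher sums give

$$\mathbb E\,\mathbb E_X(\widehat F-F)^2\le\eta^2+CM^4\{\log(2|\mathcal C|)/n_0\}^{1/2}.$$

By Markov's inequality, there is $c_2=c_2(\beta,k)>0$ such that, for all sufficiently small $c_1$, we have $\mathbb E_X(\widehat F-F)^2\le n^{-c_2}$ with probability tending to one.

Work on this event. The function $e=\widehat F-F$ has sup norm and Hölder constant at most $2M^2$. Comparing $e(u,z)$ with its values on a cube of side $t$ containing $u$ gives

$$\sup_ue(u,z)^4\le CM^4\Big\{M^4t^{2\beta_0}+t^{-k}\int e(u,z)^2\,du\Big\}.$$

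Take $t=n^{-c_2/(2k)}$ and integrate over $z$. By Assumption 2, simultaneously for all $A$,

$$\mathbb E_X(e^4\mid X_A)\le C\big(M^8n^{-c_2\beta_0/k}+M^4n^{-c_2/2}\big).$$

This tends to zero when $c_1$ is small enough. ∎

### A.8 Proof of Proposition 3

Let $N=2^k$. Write $b(x)=(\operatorname{sign}(x_j-1/2))_{j\in A}\in\{-1,1\}^k$, and let $S(x)$ be the product of these signs.

For (i), we use Theorem 4.2 of Puccetti et al. (2019). It states that there exist $N$ standard Cauchy variables with almost surely constant sum $Nc$ if and only if $|c|\le\pi^{-1}\log(N-1)$.

Take $c=-\theta$. Realize these variables as measurable functions $C_b(V)$ of a uniform variable $V$, indexed by $b\in\{-1,1\}^k$, and define

$$G(x,v)=S(x)\{\theta+C_{b(x)}(v)\}.$$

In the multilinear expansion of $G(\cdot,v)$ in the $k$ signs, the coefficient of their full product is $\theta+N^{-1}\sum_bC_b(v)=0$. Hence $G(\cdot,v)\in\mathcal V_A$ for almost every $v$. On the other hand, if $V$ is independent of $X$, then $(X,G(X,V))$ has the alternative law in the proposition.

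Choose $j_0\notin A$ and independent uniform variables $V_1,\ldots,V_M$. Set $F(x)=G(x,V_{\lceil Mx_{j_0}\rceil})$ and $\epsilon=0$. Almost every realization satisfies $H_A$ and Assumption 1(a), so the test rejects with probability at most $q$ under their mixture.

Observations in distinct cells use independent variables $V_j$. The mixture law of the sample is therefore within total variation distance $\binom n2/M$ of its law under the alternative. Letting $M\to\infty$ proves (i).

For (ii), use the knockoff $\widetilde U_j=1-U_j$, the offset zero, and the weight $a=(\gamma/M)\prod_{j\in A}\operatorname{sign}(U_j-\widetilde U_j)$. Then $\psi(aY)=(\gamma/M)T_M$, where $T_M$ is a Cauchy variable with center $\theta$, clipped to $[-M,M/(N-1)]$.

Let $H$ be the standard Cauchy survival function. Since $H(t)+H(-t)=1$ and $H(t)\sim1/(\pi t)$ as $t\to\infty$,

$$\mathbb ET_M=\int_0^{M/(N-1)}H(t-\theta)\,dt-\int_0^MH(t+\theta)\,dt\longrightarrow\theta-\frac{\log(N-1)}\pi>0.$$

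Fix $M$ with $\mathbb ET_M>0$. Since $T_M$ is bounded, $\mathbb E\log\{1+(\gamma/M)T_M\}>0$ for small $\gamma$. The strong law of large numbers gives $E_A\to\infty$ almost surely. ∎
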